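\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{A short proof of the strong law for non-backtracking random walks on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walks make it possible to estimate properties of a hypergraph from local queries.
Nakajima, Kodakari, and Aida introduced the non-backtracking higher-order random walk for this purpose.
Their main theorem states that, on a connected hypergraph, this walk is an irreducible and aperiodic Markov chain that obeys the strong law of large numbers with respect to the uniform distribution.
In this study, we show that the statement has exceptions, determine all of them, and give a short, self-contained proof in every other case.
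First, we write the transition matrix as a product of two symmetric stochastic matrices, which gives the stationary distribution without computation.
Second, we deduce from the inequality $ab\le((a+b)/2)^2$ that irreducibility, and hence the strong law, holds on every connected hypergraph other than a cycle graph.
Third, we determine the period exactly.
The node and hyperedge estimators of Nakajima et al.\ remain consistent on all connected hypergraphs.
\end{abstract}

{\flushleft{{\bf Keywords:} Hypergraphs, non-backtracking random walk, irreducibility, period, strong law of large numbers}}

\section{Introduction}

A large network that can only be explored locally is often studied by averaging over the trajectory of a random walk.
Discouraging the walker from retracing its last step can reduce the variance of such averages \cite{neal,lee}.
Nakajima, Kodakari, and Aida carried this technique over to hypergraphs with the non-backtracking higher-order random walk (NB-HO-RW), whose states are incident node--hyperedge pairs \cite{nka}.
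Their Theorem~2 asserts that this chain is irreducible and aperiodic, with the uniform stationary distribution, if and only if the hypergraph is connected, and that the strong law of large numbers then holds.
Their proof computes the transition matrix entry by entry, sums its columns in two cases, and invokes the ergodic theorem.
Irreducibility and aperiodicity are asserted without an argument, and both can fail (see Section~\ref{sec:exceptions}).
The theorem therefore cannot be proved exactly as printed.

The closest complete arguments concern graphs.
Ortner and Woess proved that the non-backtracking walk on a finite connected graph of minimum degree at least two is irreducible unless the graph is a cycle \cite[Lemma~3.2]{ow}; see also Refs.~\cite[Proposition~2.3]{gk} and \cite[Theorem~3.3]{jmt}.
These proofs construct explicit routes for the walker and distinguish cases according to how the routes meet cycles.
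Applied to the incidence graph, they cover hypergraphs without nodes of degree one.
However, such nodes occur in all five datasets of Ref.~\cite{nka}.
A further construction of routes gives the period of the walk on graphs of minimum degree at least three \cite[Lemma~3.4]{ow}.
Other studies established double stochasticity for graphs with nodes of degree one \cite{rga} and related non-backtracking eigenvalues of modulus one to graph subdivisions \cite{torres}.

In this study, we prove each assertion of the theorem for exactly those hypergraphs for which it is true.
The proof has three steps.
First, the transition matrix is a product $PQ$ of symmetric stochastic matrices, an observation that replaces both lemmas of Ref.~\cite{nka}.
This idea is not ours.
Neal described non-backtracking chains as two reversible updates applied in turn \cite{neal}, one of them due to Liu \cite{liu}, and Andreotti and Mulas factored a differently normalized hypergraph operator in the same way \cite[Lemma~5.2]{am}.
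Second, a one-line inequality shows that a set that is closed under $PQ$ is also closed under two steps of $(P+Q)/2$.
The latter is an ordinary random walk on an undirected graph, so it only remains to find a loop or a triangle in that graph.
This is our main simplification: no non-backtracking route is constructed, and nodes of degree one are included at no cost.
Andrieu compared alternating two reversible updates with mixing them in a study of asymptotic variance \cite{andrieu}; we use such a comparison for irreducibility.
Third, we obtain the period by comparing three moves at a single vertex.

\section{Methods}

\subsection{Hypergraph}

Let $H$ have nodes $V=\{v_1,\dots,v_n\}$ and hyperedges $E=\{e_1,\dots,e_m\}$.
We write $d_i$ for the degree of $v_i$ and $s_\alpha$ for the size of $e_\alpha$.
We require $d_i\ge1$ and $s_\alpha\ge2$, so that the walk is defined from every node.
Put
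\[
\cE=\{(i,\alpha)\mid v_i\in e_\alpha\},\qquad D=|\cE|.
\]
The \emph{incidence graph} $\cI$ is the bipartite graph on $V\cup E$ that joins $v_i$ to $e_\alpha$ for each $(i,\alpha)\in\cE$.
The hypergraph is connected precisely when $\cI$ is connected.
A \emph{junction} is a vertex of $\cI$ whose degree is not two, that is, a node with $d_i\ne2$ or a hyperedge with $s_\alpha\ge3$.
A connected hypergraph without junctions is an ordinary cycle graph, which we simply call a \emph{cycle}.

Let $\kappa(H)$ be the greatest common divisor of all the following numbers: (i) half the length of each cycle in $\cI$, and (ii) the length of each path in $\cI$ between two junctions.
In particular, $\kappa(H)=1$ as soon as one hyperedge of size at least three contains a node whose degree is not two.

\subsection{Non-backtracking higher-order random walk}\label{sec:walk}

From the state $Z_k=(X_k,Y_k)\in\cE$, NB-HO-RW performs two actions \cite{nka}.
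\begin{enumerate}
\item Draw $v_{X_{k+1}}$ uniformly from the nodes of $e_{Y_k}$ other than $v_{X_k}$.
\item Draw $e_{Y_{k+1}}$ uniformly from the hyperedges containing $v_{X_{k+1}}$ other than $e_{Y_k}$. If there is none, keep $Y_{k+1}=Y_k$.
\end{enumerate}

Both actions follow one rule: given a partition of $\cE$ into blocks, jump to a uniformly chosen other member of the current block, or stay if the block is a singleton.
The matrix of this rule is symmetric because two distinct states in a block of size $b$ lead to each other with the same probability $1/(b-1)$.
Let $P$ and $Q$ be these matrices for the partitions by hyperedge and by node, respectively.
One step of the walk is
\[
(X_k,Y_k)\xrightarrow{\ P\ }(X_{k+1},Y_k)\xrightarrow{\ Q\ }(X_{k+1},Y_{k+1}).
\]
Thus, $(Z_k)$ is a Markov chain with transition matrix $U=PQ$.
Symmetric stochastic matrices preserve the uniform distribution, and therefore so does $U$.

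\subsection{Estimation of node and hyperedge properties}

\subsubsection{Strong law of large numbers}

As in Ref.~\cite{nka}, we use the classical ergodic theorem.
\ref{app:slln} recalls a standard proof, so that nothing below depends on a cited result.

\begin{theorem}\label{thm:classical}
Let $(Z_k)$ be an irreducible Markov chain on a set $\cE$ of $D$ states for which the uniform distribution is stationary.
For every initial distribution and every $g:\cE\to\mathbb R$,
\begin{equation}\label{eq:slln}
\lim_{r\to\infty}\frac1r\sum_{k=1}^r g(Z_k)=\frac1D\sum_{x\in\cE}g(x)\quad\text{almost surely}.
\end{equation}
\end{theorem}

We need two facts about NB-HO-RW, which we prove in \ref{app:irr} and \ref{app:period}.

\begin{lemma}\label{lem:irr}
The matrix $U$ is irreducible if and only if $H$ is connected and is not a cycle.
\end{lemma}

\begin{lemma}\label{lem:period}
If $U$ is irreducible, then its period is $\kappa(H)$.
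\end{lemma}

These give the exact form of Theorem~2 of Ref.~\cite{nka}.

\begin{theorem}\label{thm:main}
NB-HO-RW is a Markov chain on the finite set $\cE$, and the uniform distribution is stationary.
The following are equivalent:
\begin{enumerate}
\item[(a)] $H$ is connected and is not a cycle;
\item[(b)] the chain is irreducible;
\item[(c)] Eq.~\eqref{eq:slln} holds for every initial distribution and every $g:\cE\to\mathbb R$.
\end{enumerate}
Under these conditions, the stationary distribution is unique, and the chain is aperiodic if and only if $\kappa(H)=1$.
\end{theorem}

\begin{proof}
The first sentence was shown in Section~\ref{sec:walk}.
Lemma~\ref{lem:irr} gives (a)$\Leftrightarrow$(b), and Theorem~\ref{thm:classical} gives (b)$\Rightarrow$(c).
Applying (c) to the indicator of a state shows that this state is reached from every start, which is (b).
Taking expectations in Eq.~\eqref{eq:slln} under any stationary initial distribution shows that it is uniform.
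The last assertion follows from Lemma~\ref{lem:period}, which is needed for nothing else.
\end{proof}

\subsubsection{Node and hyperedge properties}

Let $H$ be connected.
Almost surely, the walk samples $v_i$ with limiting frequency $d_i/D$ and $e_\alpha$ with limiting frequency $s_\alpha/D$.
If $H$ is not a cycle, this follows from Theorem~\ref{thm:main}.
On a cycle, the walker meets each node and each hyperedge once every $n$ steps, and $d_i/D=s_\alpha/D=1/n$.
Consequently, for any node feature $f$ and any nonempty $V'\subseteq V$,
\[
\frac{\sum_{k\le r:\,v_{X_k}\in V'}f(X_k)/d_{X_k}}{\sum_{k\le r:\,v_{X_k}\in V'}1/d_{X_k}}
\ \longrightarrow\ \frac1{|V'|}\sum_{v_i\in V'}f(i)\quad\text{almost surely}.
\]
The same holds for hyperedge features, with $Y_k$ and $s_{Y_k}$ in place of $X_k$ and $d_{X_k}$.
Hence the four estimators in Eqs.~(4)--(7) of Ref.~\cite{nka} are consistent on every connected hypergraph.

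\section{Results}

\subsection{Exceptional hypergraphs}\label{sec:exceptions}

We first show directly that connectivity is not enough for the original statement.
Consider the triangle with $e_1=\{v_1,v_2\}$, $e_2=\{v_2,v_3\}$, and $e_3=\{v_3,v_1\}$.
From $(1,1)$, the chain repeats the states $(1,1),(2,2),(3,3)$ forever.
If $g$ is the indicator of $(2,1)$, the two sides of Eq.~\eqref{eq:slln} are $0$ and $1/6$.

Aperiodicity can fail even when the chain is irreducible.
On a path with $\ell$ edges, the walker shuttles between the two ends with period $2\ell$.
If the hyperedges are the rows and columns of a $3\times3$ array of nodes, the walker alternates between rows and columns, as noted for a related walk in Ref.~\cite[Example~3.6]{am}.
Here, $\kappa(H)=2$.

\subsection{Empirical hypergraphs}

We next check that the five hypergraphs used in the simulations of Ref.~\cite{nka} are not exceptional.
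Let $n_1$ be the number of nodes of degree one.
At most $2m$ states involve a hyperedge of size two, and at most $2(n-n_1)$ states involve a node of degree two.
If $D>2m+2(n-n_1)$, some edge of $\cI$ therefore joins two junctions, so $H$ is not a cycle and $\kappa(H)=1$.
Table~\ref{tab:data} verifies this inequality.
Because the five hypergraphs are connected, all the conclusions of the original theorem hold for them.

\begin{table}[ht]
\caption{Bounds, in millions, derived from Table~1 of Ref.~\cite{nka}. We allow for rounding in the reported average hyperedge size and proportion of nodes of degree one.}
\label{tab:data}
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Dataset & Lower bound on $D$ & Upper bound on $2m+2(n-n_1)$\\ \hline
MAG-geology & 3.80 & 2.92\\
MAG-history & 0.75 & 0.74\\
DBLP & 9.45 & 7.64\\
Amazon & 73.06 & 13.11\\
stack-overflow & 22.41 & 20.35\\ \hline
\end{tabular}
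\end{center}
\end{table}

\section{Conclusions}

We proved the convergence theorem for NB-HO-RW under necessary and sufficient hypotheses.
The factorization $U=PQ$ removes the entrywise calculations of Ref.~\cite{nka}, and a single inequality removes the route constructions used for graphs \cite{ow,gk,jmt}.
The original statement needs two corrections: cycles must be excluded, and aperiodicity requires $\kappa(H)=1$.
Neither correction affects the consistency of the estimators.
When every hyperedge has size two, our two lemmas also give short proofs of Lemmas~3.2 and~3.4 of Ref.~\cite{ow}.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{Proof of Lemma 1}\label{app:irr}

Suppose that $H$ is connected and is not a cycle, and put $M=(P+Q)/2$.
The positive entries of this symmetric stochastic matrix define an undirected graph on $\cE$, in which distinct states are adjacent when they share a node or a hyperedge.
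This graph is connected because $H$ is.
Moreover, $H$ has a junction, which supplies a loop if its degree is one and a triangle otherwise.
Going around this loop or triangle if necessary, we can join any two states by a walk of even length.
Hence $M^2$ is irreducible.

Let $S$ be a nonempty set of states that $U$ cannot leave, and let $h$ be its indicator vector.
By symmetry and the inequality $ab\le((a+b)/2)^2$ in each coordinate,
\[
|S|=\langle h,PQh\rangle=\langle Ph,Qh\rangle\le\langle Mh,Mh\rangle=\sum_{x\in S}\sum_{y\in S}(M^2)_{xy}.
\]
Each inner sum is at most one, so each equals one.
Thus, $M^2$ cannot leave $S$ either, and $S=\cE$.
This proves that $U$ is irreducible.

Conversely, the walker never leaves its connected component, and on a cycle it keeps its direction and visits only $n$ of the $2n$ states. \qed

\section{Proof of Lemma 2}\label{app:period}

Let $p$ be the period of $U$, and write $\kappa=\kappa(H)$.
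We follow the walk $v_{X_1},e_{Y_1},v_{X_2},\dots$ along the arcs (i.e., oriented edges) of $\cI$.
A move from an arc $(a,u)$ to an arc $(u,b)$ is a \emph{reversal} at $u$ if $b=a$.
The \emph{allowed} moves are the non-reversals and the reversals at vertices of degree one.
If we identify the state $(i,\alpha)$ with the arc $(v_i,e_\alpha)$, the transitions of $U$ are exactly the pairs of consecutive allowed moves between such arcs.
Every arc has an allowed predecessor and an allowed successor.
Hence allowed moves lead from any arc to any other, and the lengths of their closed sequences have greatest common divisor $2p$.

First, we show that $p$ divides $\kappa$.
Label each arc $(a,u)$ by the number $c(a,u)$, modulo $2p$, of allowed moves in a route to it from a fixed arc.
This is well defined because any two such routes can be closed by the same return route.
Every allowed move increases the label by one.
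So does a reversal at a vertex $u$ with three distinct neighbors $a,b,b'$, because
\[
c(u,a)=c(b,u)+1=c(u,b')=c(a,u)+1.
\]
Thus, $2p$ divides the length of every closed walk in $\cI$ that reverses only at junctions.
Going once around a cycle, or back and forth along a path between two junctions, is such a walk.
Hence $p$ divides $\kappa$.

Second, we show that $\kappa$ divides $p$.
By Lemma~\ref{lem:irr}, $\cI$ is connected and has a junction, so it is a subdivision of a multigraph whose vertices are the junctions.
A closed sequence of allowed moves never reverses at a vertex of degree two, so it traces a closed walk in this multigraph.
Cutting at repeated vertices splits any closed walk into cycles (including loops and pairs of parallel edges) and single edges traversed back and forth.
By the definition of $\kappa$, the length in $\cI$ of each piece is divisible by $2\kappa$.
Hence $2\kappa$ divides $2p$. \qed

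\section{Proof of Theorem 1}\label{app:slln}

We use the standard argument based on the Poisson equation; see, e.g., Ref.~\cite[Chapter~17]{mt}.
Let $U$ be the transition matrix and $\bar g$ the right-hand side of Eq.~\eqref{eq:slln}.
If $Uh=h$, the chain cannot leave the set on which $h$ is maximal, so $h$ is constant.
Thus, the map $h\mapsto h-Uh$ has rank $D-1$.
By stationarity, its range lies in the space of functions with mean zero, and therefore equals that space.
Choose $h$ with $g-\bar g=h-Uh$. Then
\[
\sum_{k=1}^r\bigl(g(Z_k)-\bar g\bigr)=h(Z_1)-h(Z_{r+1})+W_r,
\qquad
W_r=\sum_{k=1}^r\bigl(h(Z_{k+1})-(Uh)(Z_k)\bigr).
\]
The $k$-th term of $W_r$ is bounded in absolute value by $C=2\max|h|$ and has mean zero given $Z_1,\dots,Z_k$.
The terms are therefore orthogonal, and $\mathbb E[W_r^2]\le C^2r$.
It follows that $\sum_{t\ge1}(W_{t^2}/t^2)^2$ has finite expectation, so $W_{t^2}/t^2\to0$ almost surely.
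Finally, $|W_r-W_{t^2}|\le2Ct$ for $t^2\le r<(t+1)^2$, which gives $W_r/r\to0$ almost surely. \qed

\end{document}
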